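# Conditional inference in *cis*-Mendelian randomization using a small reference panel: power bounds for every correlation spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary-data *cis*-Mendelian randomization relies on genetic correlations estimated from a reference panel, which often has fewer individuals than there are variants. We study how far this limits power, assuming valid instruments, normal summary statistics, and a panel drawn from the study population. The eigenvalues $\lambda_j>0$ of the correlation matrix are unrestricted. Our bounds involve the dimension $d(\kappa)=\sum_j\lambda_j^2/(\lambda_j^2+\kappa^2)$ and an explicit measure of instrument strength $J(\kappa)$ at resolution $\kappa$. Suppose the genetic signal at that resolution is at least $d(\kappa)\ge1$. If a normal panel has at most a small multiple of $d(\kappa)$ individuals, no rotation-invariant test detects standardised causal effects much smaller than $J(\kappa)^{-1/2}$. With a large multiple, one tuning-free conditional test detects local effects of that order. Its size is exact for normal panels, at any instrument strength. When genetic effects are independent and identically normal, the bounds match up to constants at the same panel size, provided this exceeds a constant. Tests based on the panel's principal components can fall short of this rate by a power of the number of variants.

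**Keywords:** *cis*-Mendelian randomization, reference panels, weak instruments, invariant tests

## 1 Introduction

A *cis*-Mendelian randomization (*cis*-MR) study assesses a drug target by using the variants in one gene region as instruments. These variants are numerous and correlated, and association studies rarely publish their correlations. Analysts therefore estimate the correlations from a reference panel. A region may contain thousands of variants, whereas the European panel of the 1000 Genomes Project has about 500 individuals.

The usual response is dimension reduction. Burgess et al. (2017) use principal components as instruments. Patel, Gill, Newcombe and Burgess (2020) observe that such components may be weak instruments, since they are built without reference to the exposure. They develop conditional tests under an approximate factor model, with finitely many strong factors and a panel that grows in proportion to the association studies. This leaves a more basic question open. Given a panel of $m$ individuals, how much of the information in a gene region can be used, and which instrument uses it?

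We answer this question up to constants for rotation-invariant tests, a class which includes principal component and ridge methods. We assume valid instruments, normal summary statistics and a panel from the study population, but no factor model. There are three results.

First, we construct a conditional test with no tuning parameter, and bound its power at every correlation matrix and every vector of genetic effects (Theorem 1). The bound covers alternatives within a fixed angle of the null. The size of the test is exact for normal panels, and approximately correct under moment conditions otherwise.

Secondly, for normal panels, we bound the power of every invariant test (Theorem 2). When the genetic signal is at least as large as the dimension being resolved, the two bounds agree, up to constant factors in the effect size and the panel size.

Thirdly, under independent and identically normal genetic effects, both the signal condition and the factor in the panel size disappear (Theorem 3). One formula then gives the order of the smallest detectable effect, for every spectrum and every instrument strength.

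With known correlations, robust tests are due to Moreira (2003) and Kleibergen (2005), and Wang and Kang (2022) adapt them to summary data. Andrews, Moreira and Stock (2006) study invariant tests, and Mikusheva and Sun (2022) find the limits of detection with many weak instruments.

With estimated correlations, Xue, Shen and Pan (2023) adjust standard errors for the use of a reference sample. Li, Cai and Li (2022) obtain minimax rates for sparse regression with bounded eigenvalues, and Su et al. (2024) calculate the risks of particular penalised estimators. For tests of a mean, Robinson and Latimer (2025) optimise over shrinkage statistics when the sample size exceeds the dimension. Wang (2026) shows that negative weights can restore known-covariance power when a few dominant components lie above a bounded spectrum. To our knowledge, matching bounds for an arbitrary spectrum, with a panel that may be far smaller than the number of variants, are new.

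We write $|v|$ for the Euclidean norm, $\|v\|_\Sigma^2=v'\Sigma v$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A scalar added to a matrix is a multiple of the identity, and $\asymp$ denotes equality up to constant factors. Positive constants $c,C$ may change between lines. They depend only on the level $\alpha$, a tolerance $\varepsilon\in(0,1)$, and the constant $L$ in Assumption 2. Proofs are in the Supplementary Material.

## 2 Summary data and the reference panel

### 2.1 Two-sample summary data

Consider $p$ variants, centred and standardised using known population values, with covariance matrix $\Sigma$. Their associations with the exposure and the outcome satisfy $\beta_Y=\theta\beta_X$, where $\theta$ is the causal effect.

**Assumption 1** (summary data). *The estimates $\hat\beta_X\sim N(\beta_X,\sigma_X^2\Sigma)$ and $\hat\beta_Y\sim N(\theta\beta_X,\sigma_Y^2\Sigma)$ are independent. The scalars $\sigma_X,\sigma_Y$ are known, and $\Sigma$ is positive definite and unknown.*

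Our results do not require $\Sigma$ to have unit diagonal. Put $x=\hat\beta_X/\sigma_X$, $y=\hat\beta_Y/\sigma_Y$ and $\omega=\arctan(\theta\sigma_X/\sigma_Y)$. To test $\mathcal H_0:\theta=\theta_0$, let $\omega_0$ be the corresponding angle, and define
$$s=y\cos\omega_0-x\sin\omega_0,\qquad t=x\cos\omega_0+y\sin\omega_0 .$$
With $\psi=\omega-\omega_0$ and $\mu=\beta_X/(\sigma_X\cos\omega)$, these vectors are independent, and
$$s\sim N(\mu\sin\psi,\Sigma),\qquad t\sim N(\mu\cos\psi,\Sigma).\tag{1}$$
We call $\psi$ the standardised effect, so that $\mathcal H_0$ is $\psi=0$. The vector $b=\Sigma^{-1}\mu$ contains the rescaled joint effects of the variants.

### 2.2 The reference panel

**Assumption 2** (reference panel). *The genotypes $z_1,\dots,z_m$ are independent copies of a vector $z$ with mean zero and covariance $\Sigma$, and are independent of the summary data. For all $u\ne0$ and all symmetric $H$,*
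$$\mathbb E\exp\{(u'z)^2/(L\|u\|_\Sigma^2)\}\le2,\qquad \operatorname{Var}(z'Hz)\le L\operatorname{tr}\{(H\Sigma)^2\}.$$

Discrete genotypes are allowed. We call the panel *normal* if $z\sim N(0,\Sigma)$, in which case we may take $L=3$.

### 2.3 Resolution and instrument strength

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and let $\mu_j$ be the coordinates of $\mu$ in its eigenbasis. For a resolution $\kappa\ge0$, define
$$d(\kappa)=\sum_j\frac{\lambda_j^2}{\lambda_j^2+\kappa^2},\qquad e(\kappa)=\sum_j\frac{\lambda_j\mu_j^2}{\lambda_j^2+\kappa^2},\qquad f(\kappa)=\sum_j\frac{\kappa\mu_j^2}{\lambda_j^2+\kappa^2},$$
$$J(\kappa)=\frac{\{e(\kappa)+f(\kappa)\}^2}{e(\kappa)+d(\kappa)}.\tag{2}$$
We call $e+f$ the genetic signal at resolution $\kappa$.

To interpret these, consider the infeasible weights $w=(\Sigma+\kappa)^{-1}t$. They adjust for correlation along eigenvalues above $\kappa$, and treat all smaller eigenvalues alike. Under $\mathcal H_0$ we have $\mathbb E\,w'\mu\asymp e+f$ and $\mathbb E\|w\|_\Sigma^2\asymp e+d$. Thus $J(\kappa)$ measures the strength of the instrument with weights $w$. We will show that a panel resolves correlations down to the level at which $d(\kappa)\asymp m$.

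### 2.4 Example: weak genetic factors

Suppose a fixed number $r\ge1$ of eigenvalues have order $p$, and the rest are bounded. Let $|\mu|^2\asymp p$, but $\sum_{j\le r}\mu_j^2=O(1)$. This corresponds to the setting of Patel et al. (2020, Theorem 2), where the factors remain weak instruments as $p\to\infty$.

At $\kappa=\sqrt p$ we have $d\asymp1$, $e=O(1)$ and $f\asymp\sqrt p$, so that $J\asymp p$. The region therefore contains a strong instrument even though its factors are weak.

## 3 Conditional inference with a small reference panel

### 3.1 Constructing the instrument

Divide the panel into seven groups of $k=\lfloor m/7\rfloor\ge3$ individuals, with second-moment matrices $\hat\Sigma_1,\dots,\hat\Sigma_7$. Products of matrices from different groups involve only inner products between distinct individuals. We borrow this device from the cross-data-matrix method of Yata and Aoshima (2010).

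The first two groups give a grid of resolutions. For integers $j\ge1$ with $2^j<k$, let
$$\hat d(\kappa)=\operatorname{tr}\{\hat\Sigma_1\hat\Sigma_2(\hat\Sigma_1\hat\Sigma_2+\kappa^2)^{-1}\},\qquad \hat\kappa_j=\inf\{\kappa>0:\hat d(\kappa)\le2^j\}.$$

The next two groups give weighting matrices. With $A=\hat\Sigma_3$ and $B=\hat\Sigma_4$, let
$$M(\kappa)=(AB+\kappa^2)^{-1}(A+\kappa/2)+(BA+\kappa^2)^{-1}(\kappa/2-B/4),\tag{3}$$
and put $M_j=M(\hat\kappa_j)$. If $\hat\kappa_j=0$ and $AB$ is singular, put $M_j=I$.

The matrix $M(\kappa)$ is symmetric. At $A=B=\Sigma$ it equals $(3\Sigma/4+\kappa)(\Sigma^2+\kappa^2)^{-1}$. This combines the Tikhonov filter used by Carrasco (2012) with a term that retains the unresolved directions. As with negative ridge penalties (Kobak, Lomond and Sanchez, 2020; Tsigler and Bartlett, 2023), its sample version need not be positive semi-definite.

The fifth and sixth groups choose among the candidates. Let
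$$R_j=\frac{t'M_jt-\operatorname{tr}(M_j\hat\Sigma_5)}{\|M_jt\|_{\hat\Sigma_5}+\{\operatorname{tr}(M_j\hat\Sigma_5M_j\hat\Sigma_6)\}^{1/2}},$$
with $R_j=0$ if the denominator vanishes. Let $\hat\jmath$ be the first maximiser of $R_j-j^3$, and take the weights $\hat w=M_{\hat\jmath}\,t$.

### 3.2 A conditional test

The *cross-panel test* rejects $\mathcal H_0$ when
$$|\hat w's|>q\,\|\hat w\|_{\hat\Sigma_7},$$
where $q$ is the $1-\alpha/2$ quantile of Student's distribution with $k$ degrees of freedom.

**Theorem 1** (size and power of the cross-panel test). *Suppose Assumptions 1 and 2 hold.*

*(i) Under $\mathcal H_0$, condition on $t$ and the first six groups, with $\hat w\neq0$. The rejection probability is exactly $\alpha$ for a normal panel, and within $Cm^{-1/2}$ of $\alpha$ in general.*

*(ii) There is a constant $C$ such that, for all $p$, $\Sigma$, $\mu$ and $|\psi|\le\pi/4$, the power is at least $1-\varepsilon$ whenever some $\kappa>0$ satisfies*
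$$\tfrac12\le d(\kappa)\le m/C,\qquad J(\kappa)\ge C\log^6\{2+d(\kappa)\},\qquad |\psi|\sqrt{J(\kappa)}\ge C .$$

Part (i) uses familiar ideas: the conditioning argument of Moreira (2003), and exact tests with data-dependent scores (Läuter, 1996). It controls the selective type I error (Fithian, Sun and Taylor, 2014) without requiring the selected instrument to be strong. Part (ii) is the new content. The test does not need to know which $\kappa$ is best.

### 3.3 A power bound for all invariant tests

A test is *invariant* if it is unchanged when $x,y,z_1,\dots,z_m$ are all multiplied by one orthogonal matrix. The cross-panel test is invariant. So are tests based on ridge weights, eigenvalue shrinkage or principal components computed from the panel's second-moment matrix. Let $\pi(\psi)$ be the rejection probability at fixed $(\Sigma,\mu)$.

**Theorem 2** (power bound for invariant tests). *Suppose Assumption 1 holds and the panel is normal. There is a universal constant $C$ such that, for every invariant test, all $m,p\ge1$, all $\Sigma,\mu,\psi$ and all $\kappa>0$,*
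$$|\pi(\psi)-\pi(0)|\le C\Big\{\frac{m}{d(\kappa)}+|\psi|\sqrt{J(\kappa)+e(\kappa)}\Big\}.$$

The test may be designed with knowledge of every $\lambda_j$ and $\mu_j$. Averaging an arbitrary test over rotations produces an invariant one. Hence the bound also holds for every test, if $\pi$ is averaged over $(O\Sigma O',O\mu)$ with $O$ a uniform orthogonal matrix.

The proof explains why squared eigenvalues appear. An invariant test sees $s$ only through its length and its inner products with $t,z_1,\dots,z_m$. After $s$ is whitened, each individual supplies a direction $\Sigma^{1/2}z_i$, whose covariance is $\Sigma^2$.

If $e+f\ge d$, then $J\ge(e+f)/2\ge\max(e,d)/2$. Theorems 1 and 2 therefore give the following.

**Corollary 1** (matching bounds for fixed genetic effects). *Suppose Assumption 1 holds, the panel is normal, and $e(\kappa)+f(\kappa)\ge d(\kappa)\ge1$ for some $\kappa>0$.*

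*(i) If $m\le c\,d(\kappa)$ and $|\psi|\le cJ(\kappa)^{-1/2}$, every invariant level $\alpha$ test has power at most $\alpha+\varepsilon$.*

*(ii) If $m\ge C\,d(\kappa)$ and $CJ(\kappa)^{-1/2}\le|\psi|\le\pi/4$, the cross-panel test has power at least $1-\varepsilon$.*

This comparison holds separately at each $(\Sigma,\mu)$, whether the region has one causal variant or many.

### 3.4 The optimal rate under random genetic effects

Now let $b\sim N(0,\tau^2I)$, independently of the panel and the sampling errors, and average power over $b$. Define
$$\kappa_*=\inf\{\kappa\ge\tau^{-2}:d(\kappa)\le m\},\qquad \bar e(\kappa)=\tau^2\sum_j\frac{\lambda_j^3}{\lambda_j^2+\kappa^2},$$
$$J_*=\frac{\{\bar e(\kappa_*)+\tau^2\kappa_*d(\kappa_*)\}^2}{\bar e(\kappa_*)+d(\kappa_*)}.\tag{4}$$

**Theorem 3** (optimal rate for every spectrum). *Suppose Assumptions 1 and 2 hold given $b$, and $b\sim N(0,\tau^2I)$. There are constants $c,C$ such that the following hold for all $p$, $\Sigma$, $\tau>0$ and $m\ge C$.*

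*(i) If the panel is normal and $|\psi|\le cJ_*^{-1/2}$, every invariant level $\alpha$ test has average power at most $\alpha+\varepsilon$.*

*(ii) If $CJ_*^{-1/2}\le|\psi|\le\pi/4$, the cross-panel test has average power at least $1-\varepsilon$.*

The definition of $\kappa_*$ separates two constraints. Sampling error in the association studies limits the useful resolution to $\tau^{-2}$, and the panel limits it through $d(\kappa)\le m$. Once $m\ge\max\{C,d(\tau^{-2})\}$, further reference individuals improve only constants, however large $p$ is.

## 4 Comparison with factor-based tests

Principal components with non-zero sample variance lie in the span of the panel. This restricts any test built on them, including the F-AR, F-LM, F-CLR and S-LIML tests of Patel et al. (2020) when computed from the panel's second-moment matrix.

**Proposition 1** (power bound for factor instruments). *Under the assumptions of Theorem 3, suppose a test uses $x$ and $y$ only through their projections on an $r$-dimensional subspace determined by the panel. Even if it knows $\Sigma$, its average power exceeds its average size by at most*
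$$|\psi|\,\tau(\lambda_1+\dots+\lambda_r)^{1/2}.$$

Taking the whole span of the panel covers every rule for selecting components. Table 1 compares this bound with Theorem 3 when the eigenvalues decay as a power.

| Decay | $J_*/\tau^2$ | Unlimited panel | Bound for factor tests |
|---|---|---|---|
| $0\le a<1/3$ | $p^{1-a}$ | $p^{1-a}$ | $m^{1-a}$ |
| $1/3<a<1/2$ | $p^{2-4a}\max(1,m/p^{1-2a})^{(3a-1)/(2a)}$ | $p^{1-a}$ | $m^{1-a}$ |
| $1/2<a<1$ | $m^{1-a}$ | $p^{1-a}$ | $m^{1-a}$ |
| $a>1$ | $1$ | $1$ | $1$ |

*Table 1. Orders of instrument strength divided by $\tau^2$, when $\lambda_j=j^{-a}$, $\tau^2\ge p^a$ and $m\le p/4$. Constants depend on $a$. The overall scale of $\Sigma$ is absorbed in $\tau$.*

For $a>1$, a few factors already attain the optimal rate. For $1/2<a<1$, the panel limits every invariant test. For $a<1/3$, a panel of bounded size gives the same rate as an unlimited one, while factor tests lose a power of $p/m$. For $1/3<a<1/2$, some loss is unavoidable, but factor tests lose more.

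## 5 Conclusion

Up to constants, a panel of $m$ individuals lets an invariant test use genetic correlations down to the resolution at which $d(\kappa)\asymp m$, and no further. We have proved this for normal panels, both for fixed genetic effects with sufficient signal and for normal random effects of any strength. The cross-panel test reaches this resolution without a choice of the number of factors.

The results have limits. Methods that use variant positions, sparsity or the unit diagonal of $\Sigma$ are not invariant, and may do better in particular regions. Our power guarantee concerns $|\psi|\le\pi/4$. We have not treated pleiotropy or panels of a different ancestry. Finally, the seven-way split is chosen to keep the proofs short. We have not optimised the constants or assessed the test numerically.

---

# Supplementary Material

## A Preparatory lemmata

### A.1 Notation

We work in the eigenbasis of $\Sigma$ and omit the argument $\kappa$ where it is fixed. Outside the proof of Theorem 1(i) we may assume $\mu\ne0$. Put
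$$T=\Sigma(\Sigma^2+\kappa^2)^{-1},\qquad D=\kappa(\Sigma^2+\kappa^2)^{-1/2}.$$
Then $e=\mu'T\mu$, $d=\operatorname{tr}(T\Sigma)$, $\|D\|\le1$ and $\|\Sigma D\|\le\kappa$.

For a test $\varphi$, write $\varphi_\psi(s,t)=\varphi(s\cos\psi+t\sin\psi,\ t\cos\psi-s\sin\psi)$, suppressing the panel. By (1), $\pi(\psi+\epsilon)=\mathbb E_\epsilon\varphi_\psi$. The score at $\epsilon=0$ is $b's$, so
$$\pi'(\psi)=\mathbb E_0[\varphi_\psi\,b's].\tag{S.1}$$
This identity also holds conditionally on the panel.

### A.2 Gaussian terms

**Lemma 1.** *Let $Y\sim N(\nu,Q)$, with $\|Q\|\le\kappa^2$ and $\operatorname{tr}Q\ge20\kappa^2>0$. Then $\mathbb E|Y|^{-8}\le C(\operatorname{tr}Q)^{-4}$ and $\mathbb E|Y|^{-1}\le C(\mathbb E|Y|^2)^{-1/2}$.*

*Proof.* Every eigenvalue of $Q$ is at most $\operatorname{tr}Q/20$. By concavity of the logarithm,
$$\mathbb E\exp(-u|Y|^2)\le\det(I+2uQ)^{-1/2}\le(1+u\operatorname{tr}Q/10)^{-10}.$$
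Multiplying by $u^3/6$ and integrating over $u>0$ gives the first claim.

Let $N=\mathbb E|Y|^2$. Since $\operatorname{Var}|Y|^2\le4\kappa^2N$, we have $\mathbb P(|Y|^2<N/2)\le16\kappa^2/N$. Split $\mathbb E|Y|^{-1}$ on this event, and apply Cauchy–Schwarz with $\mathbb E|Y|^{-2}\le C\kappa^{-2}$. $\square$

**Lemma 2.** *Let $g\sim N(0,I_p)$, let $\mathcal V$ be a fixed subspace of dimension at most $m+1$, and suppose $d\ge m+21$. Let $\varphi\in[0,1]$ be a function of $g'\Sigma g$ and the projection of $g$ on $\mathcal V$. Then, for every $h\perp\mathcal V$,*
$$|\mathbb E[\varphi\,h'g]|\le C|\Sigma h|/\kappa .$$

*Proof.* Let $\Pi$ project on $\mathcal V^\perp$. By interlacing, the eigenvalues of $\Pi\Sigma^2\Pi$ satisfy $\nu_j\ge\lambda_{j+m+1}^2$. Let $H$ vanish on $\mathcal V$ and multiply the $j$-th eigenvector in $\mathcal V^\perp$ by $\min(1,\kappa\nu_j^{-1/2})$.

The covariance $Q$ of $Y=H\Sigma g$ has non-zero eigenvalues $\min(\nu_j,\kappa^2)$. Hence $\operatorname{tr}Q\ge\kappa^2(d-m-1)\ge20\kappa^2$. Define the vector field
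$$u(g)=(h'\Sigma g)\,HY/|Y|^2 .$$
Then $h-u(g)$ is orthogonal both to $\mathcal V$ and to $\Sigma g$.

The Jacobian of $Y\mapsto Y/|Y|^2$ is $|Y|^{-2}$ times an orthogonal matrix. Therefore
$$|u|\le\frac{|h'\Sigma g|}{|Y|},\qquad \|\nabla u\|_F\le\frac{|\Sigma h|}{|Y|}+\frac{|h'\Sigma g|\sqrt{\operatorname{tr}Q}}{|Y|^2}.$$
Lemma 1 and Cauchy–Schwarz give $\mathbb E(|u|^2+\|\nabla u\|_F^2)\le C|\Sigma h|^2/\kappa^2$. The singular set $\{Y=0\}$ has codimension at least 20, so $u$ belongs to the Gaussian Sobolev space $W^{1,2}$.

For such fields, the divergence $\delta u=u'g-\operatorname{div}u$ satisfies $\mathbb E(\delta u)^2\le\mathbb E(|u|^2+\|\nabla u\|_F^2)$ (Nualart, 2006, Proposition 1.3.1). If $\varphi$ is a smooth, compactly supported function of its arguments, integration by parts gives
$$\mathbb E[\varphi\,(h'g-\delta u)]=\mathbb E[(h-u)'\nabla\varphi]=0 .$$
By approximation in $L^2$, the left side vanishes for all bounded measurable $\varphi$. Hence $|\mathbb E[\varphi h'g]|\le\mathbb E|\delta u|\le C|\Sigma h|/\kappa$. $\square$

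**Lemma 3.** *Let $P$ project on the span of $m$ independent $N(0,D^2\Sigma^2)$ vectors. If $d\ge2m+40$, then*
$$\mathbb EP\preceq C\,\frac md\,\frac{D^2\Sigma^2}{\kappa^2}.$$

*Proof.* By symmetry under sign changes of the coordinates, $\mathbb EP$ is diagonal. Let $X$ have the $m$ vectors as columns. Write $x_j'$ for its $j$-th row, and $X_{-j}$ for $X$ without that row. Then $P_{jj}\le x_j'(X_{-j}'X_{-j})^{-1}x_j$, and by independence of the rows,
$$\mathbb EP_{jj}\le(D^2\Sigma^2)_{jj}\,\mathbb E\operatorname{tr}\{(X_{-j}'X_{-j})^{-1}\}.$$
Each of the $m$ diagonal entries of this inverse is $|Y|^{-2}$, where $Y$ is the residual of one column on the other columns. Given those columns, $Y$ is normal. Its covariance has norm at most $\kappa^2$ and trace at least $\kappa^2(d-m)\ge\kappa^2d/2$. Now apply Lemma 1. $\square$

### A.3 Covariance terms

We use the following bound (Koltchinskii and Lounici, 2017; Vershynin, 2018, Theorem 9.2.4). Let $\hat Q$ be the second-moment matrix of $k$ independent copies of a linear image of $z$, with covariance $Q$. Under Assumption 2,
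$$\mathbb E\|\hat Q-Q\|\le C\big\{(\|Q\|\operatorname{tr}Q/k)^{1/2}+\operatorname{tr}Q/k\big\}.\tag{S.2}$$

**Lemma 4.** *For such $Q,\hat Q$ and $\kappa>0$, let $\ell=\operatorname{tr}\{Q(Q+\kappa^2)^{-1}\}$, and define $\hat\ell$ likewise from $\hat Q$. Then $\mathbb E\hat\ell\le\ell$. With probability at least $1-C\sqrt{(1+\ell)/k}$,*
$$\tfrac12(Q+\kappa^2)\preceq\hat Q+\kappa^2\preceq\tfrac32(Q+\kappa^2),\qquad\hat\ell\ge\ell/3 .$$

*Proof.* The first claim is Jensen's inequality, since $\hat\ell$ is concave in $\hat Q$. For the matrix inequalities, multiply the vectors by $(Q+\kappa^2)^{-1/2}$ and apply (S.2) and Markov's inequality. They imply $\hat\ell\ge\frac23\operatorname{tr}\{\hat Q(Q+\kappa^2)^{-1}\}$. This trace has mean $\ell$ and variance at most $L\ell^2/k$, so Chebyshev's inequality completes the proof. $\square$

### A.4 The weighting matrix

**Lemma 5.** *If $0\le\kappa_1\le\kappa$, then $J(\kappa_1)\ge J(\kappa)\,d(\kappa)/\{8d(\kappa_1)\}$.*

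*Proof.* Let $S_i(\kappa)=\sum_j\mu_j^2(\lambda_j+\kappa)^{-i}$ and $\tilde e=S_1-\kappa S_2$. Then $S_1\le e+f\le2S_1$ and $\tilde e\le e\le2\tilde e$. The function $S_1$ decreases in $\kappa$. The derivative of $\tilde e/S_1^2$ is $2\kappa(S_1S_3-S_2^2)/S_1^3\ge0$. The claim follows on bounding the two terms of $1/J=e/(e+f)^2+d/(e+f)^2$ separately. $\square$

**Lemma 6.** *Fix $\kappa\ge0$ with $1+d\le ck$. Let $M=M(\kappa)$ and $F=\|\Sigma^{1/2}M\Sigma^{1/2}\|_F$. With probability at least $1-\varepsilon$,*
$$\mu'M\mu\ge(e+f)/2,\qquad\|M\mu\|_\Sigma^2+F^2\le C(e+d).$$

*Proof.* First let $\kappa>0$. Write $A=U'U$ and $B=V'V$, where the rows of $U$ and $V$ are genotypes divided by $\sqrt k$. Put $K=UV'$ and $\eta=(1+d)/k$.

*Step 1: a good event.* Apply Lemma 4 to the vectors $\Sigma^{1/2}z$ in the group defining $U$. Then, given $U$, apply it to the vectors $Uz$ in the group defining $V$. Since $U\Sigma U'$ and $\Sigma^{1/2}A\Sigma^{1/2}$ have the same non-zero eigenvalues, the second $\ell$ is the first $\hat\ell$, whose mean is at most $d$. With probability at least $1-C\sqrt\eta$, therefore,
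$$\Sigma^{1/2}A\Sigma^{1/2}+\kappa^2\succeq\tfrac12(\Sigma^2+\kappa^2),\qquad U\Sigma U'\preceq2(KK'+\kappa^2),\tag{S.3}$$
and the same holds with $U$ and $V$ exchanged. Call this event $\mathcal A$.

*Step 2: a variational form.* For a fixed vector $u$, consider
$$\max_{a\in\mathbb R^k}\ \big\{2u'w-|Vw|^2-\kappa^2|a|^2\big\},\qquad w=u/(2\kappa)+U'a.\tag{S.4}$$
The maximiser satisfies $\kappa^2a=U(u-Bw)$. Put $v=(u-Bw)/\kappa$, so that $Uv=\kappa a$. Solving gives
$$w=(AB+\kappa^2)^{-1}(A+\kappa/2)u,\qquad v=(BA+\kappa^2)^{-1}(\kappa-B/2)u.$$
Hence $Mu=w+v/2$. Substituting $\kappa^2|a|^2=\{w-u/(2\kappa)\}'(u-Bw)$ shows that the maximum in (S.4) is $u'Mu$.

We also use the ridge identity. The minimum of $|\zeta-Xa|^2+\kappa^2|a|^2$ is $\kappa^2\zeta'(XX'+\kappa^2)^{-1}\zeta$, and the residual is $\kappa^2(XX'+\kappa^2)^{-1}\zeta$.

*Step 3: the variance.* Choose $a_0$ to minimise $\|w_0\|_\Sigma^2+\kappa^2|a_0|^2$, where $w_0=u/(2\kappa)+U'a_0$. Choose $\gamma_0$ to minimise $\|v_0\|_\Sigma^2+|\gamma_0|^2$, where $v_0=(u-V'\gamma_0)/\kappa$. By the ridge identity, the first inequality in (S.3) and its counterpart for $B$, each minimum is at most $2u'Tu$.

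The first of these bounds and $w_0$ depend only on $U$, and $\mathbb E(|Vw_0|^2\mid U)=\|w_0\|_\Sigma^2$. The corresponding statements hold for $v_0$, given $V$. Thus
$$\mathcal E=|Uv_0-\kappa a_0|^2+|\gamma_0-Vw_0|^2\quad\text{satisfies}\quad\mathbb E[\mathcal E1_{\mathcal A}]\le Cu'Tu .$$
The first-order condition can be written
$$(KK'+\kappa^2)(a-a_0)=\kappa(Uv_0-\kappa a_0)+K(\gamma_0-Vw_0).$$
Taking the inner product with $a-a_0$ and using Cauchy–Schwarz gives
$$|K'(a-a_0)|^2+\kappa^2|a-a_0|^2\le\mathcal E .$$
By (S.3), $\|w-w_0\|_\Sigma^2\le2\mathcal E$. Since $v-v_0=V'(\gamma_0-Vw)/\kappa$, the exchanged form of (S.3) gives
$$\|v-v_0\|_\Sigma^2\le2\big(|\kappa a-Uv_0|^2+|\gamma_0-Vw|^2\big)\le8\mathcal E .$$
Hence $\mathbb E[\|Mu\|_\Sigma^21_{\mathcal A}]\le Cu'Tu$. Apply this to $u=\mu$ and to each column of $\Sigma^{1/2}$, and sum. Markov's inequality gives the second claim.

*Step 4: the signal.* Take $u=\mu$. Evaluate (S.4) at the $a_1$ minimising $\|w_1-b\|_\Sigma^2+\kappa^2|a_1|^2$, where $w_1=\mu/(2\kappa)+U'a_1$. Put
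$$\Delta=T^{1/2}(A-\Sigma)T^{1/2},\qquad\rho=T^{1/2}(\kappa b-\mu/2).$$
The ridge identity gives
$$\mu'M\mu\ge b'\Sigma b-\rho'(I+\Delta)^{-1}\rho-W,\qquad W=|Vw_1|^2-\|w_1\|_\Sigma^2 .$$
A coordinatewise calculation shows that $b'\Sigma b-|\rho|^2=3e/4+f$. The first inequality in (S.3) says that $\Delta\succeq-1/2$, which implies $(I+\Delta)^{-1}\preceq I-\Delta+2\Delta^2$. On that event,
$$\mu'M\mu\ge\tfrac34(e+f)-|\rho'\Delta\rho|-2|\Delta\rho|^2-|W|.\tag{S.5}$$

Since $(\kappa-\lambda/2)^2\le\lambda^2+\kappa^2$, we have $\operatorname{Var}(\rho'T^{1/2}z)=\rho'T\Sigma\rho\le e$. Also $\mathbb E|T^{1/2}z|^2=d$. The fourth moments in Assumption 2 therefore give
$$\mathbb E|\rho'\Delta\rho|\le Ce/\sqrt k,\qquad\mathbb E|\Delta\rho|^2\le Ced/k .$$
The formula for the ridge residual gives
$$\Sigma^{1/2}w_1=(\Sigma^{1/2}b-D\rho)+D(I+\Delta)^{-1}\Delta\rho .$$
The first term has coordinates $\lambda_j^{1/2}\mu_j(\lambda_j+\kappa/2)/(\lambda_j^2+\kappa^2)$, so its squared norm is at most $2e$. The second has norm at most $2|\Delta\rho|$ when $\Delta\succeq-1/2$.

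Since $w_1$ depends only on $U$, we have $\mathbb E(|W|\mid U)\le C\|w_1\|_\Sigma^2/\sqrt k$. Thus the three error terms in (S.5), restricted to $\{\Delta\succeq-1/2\}$, have total expectation at most $Ce\sqrt\eta$. Markov's inequality gives the first claim.

Finally, suppose $\kappa=0$, so that $p=d\le ck$. By (S.2) applied to $\Sigma^{-1/2}z$, both $A$ and $B$ are invertible with probability at least $1-C\sqrt\eta$. On that event $M(\kappa)\to M(0)$ as $\kappa\downarrow0$. The bounds above are uniform in $\kappa$, so they pass to the limit. $\square$

## B Proof of Theorem 1: size and power

For Part (i), condition on $t$ and the first six groups. Under $\mathcal H_0$, $\hat w's/\|\hat w\|_\Sigma$ is standard normal and independent of $\varrho=\|\hat w\|_{\hat\Sigma_7}^2/\|\hat w\|_\Sigma^2$. For a normal panel $k\varrho\sim\chi_k^2$, which gives exactness.

In general the rejection probability is $\mathbb E[2\Phi(-q\sqrt\varrho)]$, and $\mathbb E|\sqrt\varrho-1|\le\sqrt{L/k}$. So it is within $C/\sqrt k$ of $2\Phi(-q)$. By the normal case, so is $\alpha$.

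For Part (ii), write $d=d(\kappa)$ and $J=J(\kappa)$ for the resolution in the statement. We use fewer than ten events. Each has probability at least $1-\varepsilon/10$ for suitable constants, and we call such an event *likely*.

*Step 1: the grid.* Let $j_*$ be the least integer with $2^{j_*}\ge10d/\varepsilon$. Then $2^{j_*}\le Cd$, so $j_*$ belongs to the grid and $j_*\le C\log(2+d)$.

Applying Lemma 4 twice, as in Step 1 of Lemma 6, gives $\mathbb E\hat d(\kappa)\le d$. Hence $\hat\kappa_{j_*}\le\kappa$ is likely.

It is also likely that $d(\hat\kappa_{j_*})\le10\cdot2^{j_*}$. This is automatic if $p\le10\cdot2^{j_*}$. Otherwise choose $\kappa_1>0$ with $d(\kappa_1)=10\cdot2^{j_*}$. Two applications of Lemma 4 show that $\hat d(\kappa_1)\ge d(\kappa_1)/9>2^{j_*}$ is likely, and then $\hat\kappa_{j_*}\ge\kappa_1$.

On these events, Lemma 5 gives $J(\hat\kappa_{j_*})\ge cJ$.

*Step 2: one strong candidate.* Write $t=\mu_t+\xi$, where $\mu_t=\mu\cos\psi$ and $\xi\sim N(0,\Sigma)$. With the convention $0/0=0$, put
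$$F_j=\|\Sigma^{1/2}M_j\Sigma^{1/2}\|_F,\qquad G_j=\|M_jt\|_\Sigma+F_j,\qquad Y_j=\mu_t'M_jt/G_j .$$
The grid is independent of $A$ and $B$, so Lemma 6 applies at $\hat\kappa_{j_*}$. Given $M_{j_*}$, it is likely that $|\xi'M_{j_*}\mu|\le C\|M_{j_*}\mu\|_\Sigma$ and $\|M_{j_*}\xi\|_\Sigma\le CF_{j_*}$.

With $e,f,d$ evaluated at $\hat\kappa_{j_*}$, the numerator of $Y_{j_*}$ is then at least $(e+f)/4-C\sqrt{e+d}$, because $\cos^2\psi\ge1/2$. Its denominator is at most $C\sqrt{e+d}$. Since $J$ exceeds a large constant, $Y_{j_*}\ge c\sqrt J$.

*Step 3: selection.* Condition on $t$ and the $M_j$. The statistics $\|M_jt\|_{\hat\Sigma_5}^2$ and $\operatorname{tr}(M_j\hat\Sigma_5M_j\hat\Sigma_6)$ are unbiased for $\|M_jt\|_\Sigma^2$ and $F_j^2$, with relative variances at most $C/k$. For the second, note that it averages $(z'M_j\tilde z)^2$ over pairs from the two groups, and that $\mathbb E(z'M_j\tilde z)^4\le CF_j^4$.

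There are at most $\log_2k$ candidates. It is therefore likely that the denominator of every $R_j$ lies in $[G_j/2,2G_j]$.

The numerator of $R_j$ differs from $\mu_t'M_jt$ by
$$E_j=\xi'M_j\mu_t+\{\xi'M_j\xi-\operatorname{tr}(M_j\Sigma)\}+\operatorname{tr}\{M_j(\Sigma-\hat\Sigma_5)\}.$$
Now condition only on the $M_j$. Then $\mathbb EE_j^2\le C(\|M_j\mu_t\|_\Sigma^2+F_j^2)$ and $\mathbb E\|M_j\xi\|_\Sigma^2=F_j^2$. Since $\sum j^{-2}<\infty$, it is likely that, for all $j$,
$$|E_j|\le Cj(\|M_j\mu_t\|_\Sigma+F_j),\qquad\|M_j\xi\|_\Sigma\le CjF_j .$$
These imply $|E_j|\le Cj^2G_j$. Consequently $R_j\le2\max(Y_j,0)+Cj^2$ for all $j$, and $R_{j_*}\ge Y_{j_*}/2-Cj_*^2$. By the definition of $\hat\jmath$,
$$2\max(Y_{\hat\jmath},0)\ \ge\ R_{j_*}-j_*^3+(\hat\jmath^{\,3}-C\hat\jmath^{\,2})\ \ge\ c\sqrt J-Cj_*^3 .$$
The assumption $J\ge C\log^6(2+d)$, with $C$ large, now gives $Y_{\hat\jmath}\ge c\sqrt J$.

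*Step 4: rejection.* Given $\hat w$, the variable $\hat w's/\|\hat w\|_\Sigma$ is normal with unit variance. Its mean has absolute value at least $|\tan\psi|\,Y_{\hat\jmath}\ge c|\psi|\sqrt J$. Since $\mathbb E\varrho=1$ and $q\le C$, rejection is likely when $|\psi|\sqrt J$ is large enough. $\square$

## C Proof of Theorem 2: invariant tests

We may assume $d\ge2m+40$, since otherwise the bound is trivial for $C\ge42$. Under $\psi=0$, write $s=\Sigma^{1/2}g$ with $g\sim N(0,I)$. Put $v=\Sigma^{1/2}b$, so that $b's=v'g$.

*Step 1: the panel.* Let $P$ project on the span of the vectors $D\Sigma^{1/2}z_i$. Put $\tilde\mu=D\Sigma^{1/2}\mu$ and $\zeta=|PDv|$. Direct calculation gives
$$|\tilde\mu|^2=\kappa^2e,\qquad\tilde\mu'Dv=\kappa f,\qquad|(I-D^2)v|^2\le e,\qquad|\Sigma D^2v|^2\le\kappa^2e.\tag{S.6}$$
By Lemma 3 and (S.6), $\mathbb E\zeta^2\le Ce$. By Lemma 3 and Markov's inequality, the event $\mathcal G=\{|P\tilde\mu|^2\le|\tilde\mu|^2/2\}$ has probability at least $1-Cm/d$. This event depends only on the panel, whose law does not involve $\psi$. Fix a panel in $\mathcal G$.

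*Step 2: the part of the score that a test can see.* An invariant test is a function of the Gram matrix of $(s,t,z_1,\dots,z_m)$, and so is $\varphi_\psi$. Given $t$ and the panel, it is therefore a function of $g'\Sigma g$ and the projection of $g$ on
$$\mathcal V=\Sigma^{1/2}\operatorname{span}(t,z_1,\dots,z_m).$$
Let $R$ project on $D\mathcal V$, and put $h=D(I-R)Dv$. Then $h\perp\mathcal V$. By Lemma 2 and (S.6),
$$\big|\mathbb E_0[\varphi_\psi v'g\mid t,\text{panel}]\big|\le|v-h|+C|\Sigma h|/\kappa\le C(\sqrt e+|RDv|).\tag{S.7}$$

*Step 3: the direction supplied by $t$.* Let $Y=(I-P)D\Sigma^{1/2}t$. Then $R=P+YY'/|Y|^2$, so
$$|RDv|\le\zeta+|Y'Dv|/|Y| .$$
Given the panel, $Y$ is normal with mean $(I-P)\tilde\mu$. Its covariance $(I-P)D^2\Sigma^2(I-P)$ has norm at most $\kappa^2$ and trace at least $\kappa^2d/2$. On $\mathcal G$, therefore, $\mathbb E|Y|^2\ge\kappa^2(e+d)/2$. Lemma 1 gives
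$$\mathbb E|Y|^{-1}\le\frac{C}{\kappa\sqrt{e+d}},\qquad\mathbb E|Y|^{-2}\le\frac C{\kappa^2}.$$
By (S.6), the mean of $Y'Dv$ has absolute value at most $\kappa(f+\zeta\sqrt e)$, and its standard deviation is at most $\kappa(\sqrt e+\zeta)$. Separating the mean and applying Cauchy–Schwarz to the remainder,
$$\mathbb E\frac{|Y'Dv|}{|Y|}\le C\,\frac{f+\zeta\sqrt e}{\sqrt{e+d}}+C(\sqrt e+\zeta)\le C(\sqrt J+\sqrt e+\zeta).$$

*Step 4: integration.* By (S.1) and (S.7), the conditional power on $\mathcal G$ has derivative at most $C(\sqrt J+\sqrt e+\zeta)$ in absolute value, at every $\psi$. Integrate from $0$ to $\psi$ and average over the panel. The complement of $\mathcal G$ contributes at most $Cm/d$. $\square$

## D Proof of Theorem 3: random genetic effects

Put $\bar f(\kappa)=\tau^2\kappa\,d(\kappa)$ and $\bar J=(\bar e+\bar f)^2/(\bar e+d)$. Then $\mathbb Ee=\bar e$, $\mathbb Ef=\bar f$ and $J_*=\bar J(\kappa_*)$. For $\kappa\ge\tau^{-2}$ we have $\bar f\ge d$, so
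$$\bar J\ge\bar e+\bar f\ge d.\tag{S.8}$$

*Step 1: realised strength.* Let $Q$ be a non-zero, non-negative quadratic form in a centred normal vector. Then $\mathbb E\exp(-uQ)\le(1+2u\mathbb EQ)^{-1/2}$. Taking $u=1/(2\delta\mathbb EQ)$ gives $\mathbb P(Q\le\delta\mathbb EQ)\le2\sqrt\delta$.

Apply this bound and Markov's inequality to $e$ and to $e+f$. For each fixed $\kappa\ge\tau^{-2}$, with probability at least $1-\varepsilon/3$,
$$J\ge c\bar J,\qquad J+e\le C\bar J.\tag{S.9}$$

*Step 2: changing the panel size by a constant factor.* Suppose $\tau^{-2}\le\kappa_1\le\kappa_2$ and $d(\kappa_1)\le Nd(\kappa_2)$, with $N\ge1$. Splitting the eigenvalues at $\kappa_2$ and using (S.8),
$$\bar e(\kappa_1)\le2\bar e(\kappa_2)+\tau^2\kappa_2d(\kappa_1)\le(2+N)\bar J(\kappa_2).$$
Also $\bar f(\kappa_1)\le N\bar f(\kappa_2)$, and $\bar e+d$ decreases in $\kappa$. Since $\bar J\le2\bar e+2\bar f^2/(\bar e+d)$,
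$$\bar J(\kappa_1)\le8N^2\bar J(\kappa_2).\tag{S.10}$$

*Step 3: Part (i).* For a large constant $N$, let $\kappa_-=\inf\{\kappa\ge\tau^{-2}:d(\kappa)\le Nm\}$. Either $\kappa_-=\kappa_*$ or $d(\kappa_*)=m$. In both cases (S.10) gives $\bar J(\kappa_-)\le8N^2J_*$.

If $\kappa_->\tau^{-2}$, then $d(\kappa_-)=Nm$. Apply Theorem 2 at each $b$ satisfying (S.9). Choose $N$, and then $c$, so that each of its two terms is at most $\varepsilon/3$.

If $\kappa_-=\tau^{-2}$, average (S.1) over $b$. Under $\psi=0$, the conditional mean of $b$ given the data is $(\Sigma+\tau^{-2})^{-1}t$. The squared derivative of the average power is therefore at most
$$\mathbb E_0\{s'(\Sigma+\tau^{-2})^{-1}t\}^2=\tau^2\sum_j\frac{\lambda_j^2}{\lambda_j+\tau^{-2}}\le\bar e(\kappa_-)+\bar f(\kappa_-)\le8N^2J_* .$$
Integrating in $\psi$ completes Part (i).

*Step 4: Part (ii).* Let $C_1\ge1$ be the constant in Theorem 1 for tolerance $\varepsilon/2$, and take $m\ge C_1$. Let $\kappa_+=\inf\{\kappa\ge\kappa_*:d(\kappa)\le m/C_1\}$. By (S.10), $\bar J(\kappa_+)\ge J_*/(8C_1^2)$.

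If $d(\kappa_+)<1/2$, then $\kappa_+=\kappa_*=\tau^{-2}>\lambda_1$. In that case $\bar e\le d$ and $J_*=\bar e+d<1$, so the stated range of $\psi$ is empty.

Otherwise, (S.8) and (S.9) give $J(\kappa_+)\ge c\max\{J_*,d(\kappa_+)\}$ with probability at least $1-\varepsilon/3$. The hypothesis forces $J_*\ge C^2$. For $C$ large, all the conditions of Theorem 1(ii) then hold at $\kappa_+$. $\square$

## E Proof of Proposition 1 and calculations for Table 1

Let $\mathcal L$ be the subspace in Proposition 1, and let $P$ project on $\Sigma^{1/2}\mathcal L$. In the notation of Section C, $\varphi_\psi$ depends on $g$ only through $Pg$. By (S.1), the derivative of the average power is at most $\mathbb E|Pv|$ in absolute value. Since $P$ has rank $r$ and is independent of $b$,
$$\mathbb E|Pv|^2=\tau^2\,\mathbb E\operatorname{tr}(P\Sigma)\le\tau^2(\lambda_1+\dots+\lambda_r).\qquad\square$$

In Table 1 we have $\tau^{-2}\le\lambda_p$. Hence $d(\kappa_*)=m$ and $\bar e\ge d$, so
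$$J_*/\tau^2\asymp(e_0+\kappa_*m)^2/e_0,\qquad e_0=\bar e(\kappa_*)/\tau^2 .$$
For $a<1/2$ we have $\kappa_*^2\asymp p^{1-2a}/m$. Then $e_0\asymp p^{1-3a}/\kappa_*^2$ if $a<1/3$. If $1/3<a<1/2$, then $e_0\asymp\kappa_*^{-2}$ when $\kappa_*\ge1$, and $e_0\asymp\kappa_*^{1-1/a}$ otherwise.

For $a>1/2$ we have $\kappa_*\asymp m^{-a}$ and $e_0\asymp\sum_{j\le m}j^{-a}$. With an unlimited panel, $\kappa_*=\tau^{-2}$ and $J_*\asymp\tau^2\sum_j\lambda_j$. Substitution gives the entries.
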